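# The 3-neighbour Travelling Salesman Problem is NP-hard on a fully reducible class of planar cubic graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-neighbour Travelling Salesman Problem, TSP($k$), asks for a cheapest Hamiltonian cycle when a cost is paid for each edge and for each pair of edges lying among $k$ consecutive edges of the cycle. Woods, Punnen and Stephen solved TSP(3) on Halin graphs. They stated that, for fixed $k$, their method extends to every class of graphs that decompose along 3-edge cutsets into irreducible graphs on which the path version of the problem is polynomially solvable. We show that this extension fails for every $k\ge3$ unless P = NP. We construct a single class of 3-connected planar cubic graphs, closed under these decompositions, on whose irreducible members the tour and path problems are polynomially solvable for every fixed $k$. On the whole class, TSP($k$) with 0-1 costs is NP-hard for every $k\geq3$. The threshold is sharp, since polynomial solvability of TSP(2) always passes from the irreducible members of a closed class to the whole class. We also give a stronger hypothesis under which the extension holds for graphs of bounded degree.

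## 1. Introduction

The Travelling Salesman Problem (TSP) asks for a cheapest tour (Hamiltonian cycle) in a graph with edge costs. In some applications the cost of an edge also depends on the edges travelled shortly before it, for example because a vehicle cannot turn sharply.

Let $G$ be a graph on $n$ nodes with a cost $c(e)$ for each edge and a cost $q(e,f)$ for each unordered pair of distinct edges. For a tour $\tau$, let $\delta(k,\tau)$ be the set of pairs of distinct edges that lie on a common subpath of $\tau$ with at most $k$ edges. The *$k$-neighbour TSP* [14] is

$$
\text{TSP}(k):\qquad \text{Minimize}\quad \sum_{\{e,f\}\in\delta(k,\tau)}q(e,f)+\sum_{e\in\tau}c(e)\quad\text{over all tours }\tau\text{ of }G.
$$

TSP(1) is the ordinary problem. TSP(2) contains the angular-metric TSP [1] and has been studied both algorithmically [9] and polyhedrally [7]. Quadratic costs on special families of tours are considered in [13].

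Cornuéjols, Naddef and Pulleyblank solved the TSP on Halin graphs [3] and then isolated the principle behind their algorithm [4]. If a class is closed under contracting either side of a 3-edge cutset, a polynomial algorithm for its irreducible members yields one for the whole class.

Woods, Punnen and Stephen [14] gave a linear time algorithm for TSP(3) on Halin graphs, building on the penalty method of Phillips, Punnen and Kabadi [11]. In Section 5 of their paper they sketch an analogue of the general principle. They call a class *fully $k$-reducible* when its members decompose along 3-edge cutsets into irreducible graphs on which the $k$-neighbour Hamiltonian path problem is polynomially solvable. They conclude that TSP($k$) is polynomially solvable on every such class for fixed $k$. We know of no later work that proves or refutes this statement.

In this paper we show that the statement is false for every $k\ge 3$ unless P = NP. We construct a class $\mathcal K$ of 3-connected planar cubic graphs that is fully $k$-reducible for all $k$ at once (Corollary 5.3). For every $k\ge3$, it is nevertheless NP-hard to decide whether a member of $\mathcal K$ with 0-1 costs has a tour of cost zero (Theorem 4.1). In contrast, the principle of [4] does hold for TSP(2) (Corollary 6.2). Our example does not affect the results of [14] on Halin graphs.

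The reason for the failure is that contraction hides the choice of a path through the contracted set. For $k\ge3$, the choices hidden in consecutive contracted sets interact, so a chain of such sets can carry a bit arbitrarily far along the tour. We exploit this with irreducible graphs whose tours have many points of choice, separated by long forced paths. The usual gadgets for forcing edges [8] contain 3-edge cutsets, so we build ours from a hypohamiltonian graph.

We also give a replacement for the hypothesis of [14]. For graphs of bounded degree it suffices to solve, on the irreducible graphs, a version of the TSP in which the tour edges carry labels. For classes that are closed under fan insertion and whose irreducible members are cubic graphs or wheels, this condition is also necessary (Theorem 6.3).

Section 2 collects definitions and two lemmas on cutsets. The class $\mathcal K$ is constructed in Section 3. The hardness result is proved in Section 4, and the algorithm for the irreducible graphs is given in Section 5. Section 6 treats the labelled problem.

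## 2. Notations and definitions

Graphs are simple unless they are called multigraphs, and costs are nonnegative rationals. For a nonempty proper set $S$ of nodes, the *cutset* $\varphi(S)$ consists of the edges between its two *sides* $S$ and $\bar S$. It is *nontrivial* if each side has at least two nodes. Contracting $S$ to a single *pseudonode* gives $G/S$. In a 3-connected graph, a nontrivial 3-edge cutset is a matching, and every tour uses exactly two of its edges. A cubic graph is 3-connected if and only if it is 3-edge-connected.

A 3-connected graph is *irreducible* if it has no nontrivial 3-edge cutset. A class of 3-connected graphs is *closed* if it contains $G/S$ and $G/\bar S$ for every member $G$ and every nontrivial 3-edge cutset $\varphi(S)$ of $G$. A closed class is *fully reducible* if the TSP is polynomially solvable on its irreducible members. It is *fully $k$-reducible* if the $k$-neighbour Hamiltonian path problem is polynomially solvable on them.

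The path problem is not spelled out in [14], so we shall solve three versions of it on an irreducible graph $G$. These ask for a cheapest tour of $G$, a cheapest Hamiltonian $s$–$t$ path of $G$, and a cheapest Hamiltonian $s$–$t$ path of $G-v$, for given nodes $s,t,v$.

We also allow more general costs. A *$k$-window cost* assigns a number, computable in polynomial time, to each path with between $1$ and $k$ edges. A tour or path pays for all of its subpaths of these lengths. For $n>2k$ this includes TSP($k$): an edge $e$ costs $c(e)$, and a longer path with end edges $e,f$ costs $q(e,f)$. After $k$ is increased, it also includes node penalties that depend on a bounded stretch of the tour around the node.

To *replace* a node $v$ by a graph $A_v$ is to delete $v$ and reattach its edges to nodes of $A_v$. A cutset *splits* $A_v$ if both of its sides meet $A_v$.

**Lemma 2.1.** *Let $M$ be a 3-connected cubic graph or a loopless 4-regular 4-edge-connected multigraph. Obtain $M'$ by replacing some nodes $v$ by connected bridgeless graphs $A_v$. If a cutset of $M'$ with at most three edges splits $A_v$, then one of its sides is a proper subset of $V(A_v)$.*

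*Proof.* The multigraph $M-v$ is connected and bridgeless. This is clear in the cubic case. In the 4-regular case, suppose its nodes were partitioned into two nonempty sets joined by at most one edge. One of the sets receives at most two edges from $v$, and so it defines a cutset of $M$ with at most three edges, a contradiction.

It follows that $M'-V(A_v)$ is connected and bridgeless. The given cutset contains at least two edges of $A_v$, and hence at most one edge of $M'-V(A_v)$. The latter graph therefore lies entirely on one side. ∎

Let $Q$ be the cube on $\{0,1\}^3$. It is irreducible, since sets of $2,3,4$ nodes span at most $1,2,4$ edges. To *insert a cube* at a node of degree three is to replace that node by $Q-000$, attaching its three edges to $100$, $010$ and $001$. We call this copy of $Q-000$ a *block*. Insertion preserves planarity.

**Lemma 2.2.** *Inserting cubes at some nodes of a 3-connected cubic graph gives a 3-connected cubic graph in which no nontrivial 3-edge cutset splits a block.*

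*Proof.* Suppose a cutset with at most three edges splits a block. By Lemma 2.1 it has a side $U$ properly inside that block. Then $U$ defines a cutset of the same size in $Q$, whose other side has at least two nodes. Hence $|U|=1$. A cutset that splits no block is a cutset of the original graph. ∎

A tour passes through each block in a single path, and contracting the blocks gives a tour of the original graph. After a permutation of the coordinates, the path through a block runs from $100$ to $001$. There are exactly two such Hamiltonian paths:

$$
\pi^0=(100,110,010,011,111,101,001),\qquad
\pi^1=(100,101,111,110,010,011,001).
$$

The first edge of $\pi^0$ is not on $\pi^1$, and the last edge of $\pi^1$ is not on $\pi^0$. Every edge at $111$ lies on at least one of the two paths.

## 3. A closed class of planar cubic graphs

### 3.1. Poles and switches

A *pole* is a plane graph with four dangling edges, called *ports*, in its outer face, such that every node has degree three when ports are counted. In clockwise order, the ports are named NW, NE, SE and SW.

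Rotating a pole $A$ clockwise through a quarter turn gives a pole $A^\perp$. The *sum* $A_1+A_2$ is obtained by joining the NE and SE ports of $A_1$ to the NW and SW ports of $A_2$, respectively.

A pole is *solid* if it has at least four nodes and every set of two or more nodes is left by at least four edges, ports included.

**Lemma 3.1.** *The sum of two solid poles is solid. Replacing every node of a loopless 4-regular 4-edge-connected multigraph by a solid pole, with the ports as attachments, gives an irreducible cubic graph.*

*Proof.* No node of a solid pole carries two or more ports, since the remaining nodes would then be left by at most three edges. Partition the nodes of a solid pole into two nonempty sets, and let $U$ be a set carrying at most two ports. Whether $|U|=1$ or $|U|\ge2$, at least two edges join $U$ to the other set. Thus solid poles are connected and bridgeless.

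Now replace some nodes of a loopless 4-regular 4-edge-connected multigraph by solid poles. A cutset with at most three edges must split a pole. By Lemma 2.1 one of its sides lies in that pole, and by solidity this side is a single node. This proves the second assertion. For the first, apply the same conclusion to a triangle with doubled edges in which two of the three nodes are replaced. ∎

A *traversal* of a pole is a set of node-disjoint port-to-port paths covering all its nodes. Its *type* is the set of pairs of ports that it joins. We abbreviate the four pairs of neighbouring ports by

$$
\mathsf N=\{\mathrm{NW},\mathrm{NE}\},\quad \mathsf E=\{\mathrm{NE},\mathrm{SE}\},\quad \mathsf S=\{\mathrm{SW},\mathrm{SE}\},\quad \mathsf W=\{\mathrm{NW},\mathrm{SW}\}.
$$

By planarity, a traversal with two paths has type $\mathsf{NS}$ or $\mathsf{WE}$. A traversal of a sum restricts to a traversal of each summand.

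A graph is *hypohamiltonian* if it has no tour but the deletion of any one node leaves a graph with a tour. Thomassen [12] constructed a planar cubic hypohamiltonian graph that contains a 4-cycle (see also [10]). Fix such a graph $\Gamma$, with 4-cycle $v_1v_2v_3v_4$. Let $X$ be obtained by deleting these four nodes and keeping the edges that joined them to the rest of $\Gamma$ as ports. Pieces attached by four edges are a classical tool for constructing non-Hamiltonian cubic graphs [6, 12].

**Lemma 3.2.** *$X$ is a solid pole. Every traversal of $X$ is a single path joining two opposite ports, and both pairs of opposite ports occur.*

*Proof.* Since every $\Gamma-v$ is Hamiltonian, $\Gamma$ is 3-connected. Suppose $\{a_1b_1,a_2b_2,a_3b_3\}$ is a nontrivial cutset, with the $a_i$ in $S$. A tour of $\Gamma-a_1$ contains a $b_2$–$b_3$ path spanning $\bar S$, and a tour of $\Gamma-b_1$ contains an $a_2$–$a_3$ path spanning $S$. Together these give a tour of $\Gamma$, a contradiction. So $\Gamma$ is irreducible.

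In particular $\Gamma$ has no triangle, so the 4-cycle has no chord. The four edges leaving it all lie on the same side of it in the plane, as otherwise there would be a cutset with at most two edges. We may therefore take the 4-cycle as the boundary of the outer face. Then $X$ is a pole, and it is solid because $\Gamma$ is irreducible.

Give the number $i$ to the port at $v_i$. A single path joining ports 1 and 2 would extend through $v_2v_3v_4v_1$ to a tour of $\Gamma$. Two paths joining ports 1, 2 and ports 3, 4 would extend to a tour through $v_2v_3$ and $v_4v_1$. The other cases with neighbouring ports are excluded in the same way.

Finally, a tour of $\Gamma-v_2$ contains the path $v_1v_4v_3$ and the ports 1 and 3, so it gives a traversal joining these ports. Deleting $v_1$ instead gives a traversal joining ports 2 and 4. ∎

For even $L\ge2$, let $\Lambda_L$ be the *ladder* consisting of two horizontal paths with $L$ nodes each (the *rails*), joined by $L$ vertical *rungs*. Its ports are at the ends of the rails. The *square* $\Lambda_2$ is solid, and $\Lambda_L$ is a sum of squares. Define

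$$
Y=(X+X)^\perp,\qquad D=(\Lambda_L+Y+Y+\Lambda_L)^\perp,\qquad Z=D+\Lambda_2+D^{\perp\perp}.
$$

All three poles are solid by Lemma 3.1. The pole $Y$ serves the same purpose as the exclusive-or gadget of [8].

We call $Z$ a *switch*. It consists of its central square, four *long ladders* $\Lambda_L$, and eight copies of $X$. It is invariant under a half turn, and each of its ports is at the end of a rail of a long ladder.

**Lemma 3.3.** *The pole $D$ has a traversal. Each of its traversals has type $\mathsf{NS}$ and uses all rails and no rungs of its two ladders. The traversals of $Z$ are obtained by choosing a traversal in each copy of $D$, together with either both rails or both rungs of the central square. These choices give types $\mathsf{NS}$ and $\mathsf{WE}$, respectively.*

*Proof.* In a traversal of $X+X$, each summand uses exactly one of the two joining edges. By Lemma 3.2, the types that occur are exactly $\mathsf N$ and $\mathsf S$. The types of $Y$ are therefore exactly $\mathsf W$ and $\mathsf E$.

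Consider $\Lambda_L+Y+Y+\Lambda_L$. If the left copy of $Y$ had type $\mathsf E$, then the right copy would have type $\mathsf W$, and together they would form a cycle. Hence the left copy has type $\mathsf W$ and the right copy has type $\mathsf E$.

Thus both eastern ports of the left ladder are used, and they are joined by a path through $Y$. Using the easternmost rung would close a cycle, so the traversal continues along both rails. Repeating this argument shows that both rails are used throughout and no rung is used. The same holds for the right ladder.

Conversely, these choices do give a traversal, of type $\mathsf{WE}$. Rotation turns this into type $\mathsf{NS}$. In $Z$, all four ports of the central square are therefore used, which leaves the two stated choices. ∎

We call a traversal of a switch *straight* if it has type $\mathsf{NS}$, and *turning* if it has type $\mathsf{WE}$. By Lemma 3.3, the number of traversals of a switch is bounded independently of $L$.

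### 3.2. The class $\mathcal K$

Let $G$ be a 3-connected cubic plane graph, and put $L=|V(G)|$, which is even. A *corner* of $G$ is a pair of edges with a common node. The medial graph of $G$ has a node for each edge of $G$ and an edge for each corner. It is plane and 4-regular.

The medial graph is also 4-edge-connected. Indeed, partition $E(G)$ into two nonempty sets. Since $G$ is 2-connected, at least two of its nodes meet both sets, and each of them contributes two corners to the cutset.

Replace the medial node of each edge $uv$ by a copy of $Z$, placed without reflection so that its western ports face $u$ and its eastern ports face $v$. We call the result the *base graph* $B(G)$, and we call $L$ its *parameter*. It is planar and cubic, it has $12L^2+O(L)$ nodes, and it is irreducible by Lemma 3.1.

The next lemma is the classical correspondence between spanning trees and non-crossing Euler tours of a medial graph (see [5, Section 5.1]).

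**Lemma 3.4.** *Choose a traversal of each switch of $B(G)$, and let $T$ be the set of edges of $G$ whose switches are traversed straight. The union of the traversals is a tour if and only if $T$ is a spanning tree of $G$. Every tour arises in this way.*

*Proof.* A tour restricts to a traversal of each switch, and every traversal uses all four ports. A straight traversal runs along both sides of its edge of $G$, while a turning traversal returns towards each end. The cycles in the union thus correspond to the boundary curves of a thin neighbourhood of $(V(G),T)$ in the plane. There is exactly one such curve if and only if this graph is connected and acyclic. ∎

Let $\mathcal K$ consist of the cube and all graphs obtained from a base graph by inserting cubes at any set of its nodes, possibly the empty set. All members of $\mathcal K$ are Hamiltonian.

**Theorem 3.5.** *$\mathcal K$ is a closed class of 3-connected planar cubic graphs. Its irreducible members are the cube and the base graphs.*

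*Proof.* Let $H$ be obtained from $B(G)$ by inserting cubes. By Lemma 2.2, $H$ is 3-connected, and each of its nontrivial 3-edge cutsets is a cutset of $B(G)$. Since $B(G)$ is irreducible, these cutsets are exactly the ones surrounding a block. Contracting one side gives the cube, and contracting the other undoes one insertion. ∎

## 4. Complexity of TSP($k$) on $\mathcal K$

**Theorem 4.1.** *For every $k\ge3$, it is NP-hard to decide whether an instance of TSP($k$) on a graph in $\mathcal K$ has a tour of cost zero, even when all values of $c$ and $q$ lie in $\{0,1\}$.*

*Proof.* Deciding whether a 3-connected planar cubic graph $G_0$ has a tour is NP-complete [8]. Insert a cube at one node of $G_0$, call the result $G$, and let $st$ be an edge at the node $111$ of the block. Every edge at $111$ lies on $\pi^0$ or $\pi^1$, so $G_0$ has a tour if and only if $G$ has a tour through $st$. Equivalently, $G$ has a spanning tree with no leaf other than $s$ and $t$.

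Call a corner of $G$ *active* if its common node is neither $s$ nor $t$. A node of a cubic graph meets at least two edges of a set $T$ exactly when each of its three corners contains an edge of $T$. Hence $G_0$ has a tour if and only if

$$
G\text{ has a spanning tree containing an edge of every active corner.}\tag{4.1}
$$

Construct $B(G)$, and fix one traversal in each copy of $D$. Let $R$ be the union of these traversals, ports included. By Lemma 3.3, $R$ consists of node-disjoint paths, one for each corner $\{e,f\}$. The path of this corner joins a node of the central square of $e$ to a node of the central square of $f$. Every node outside the central squares is an interior node of exactly one of these paths.

Obtain $H\in\mathcal K$ by inserting a cube at every node outside the central squares. Set $c=1$ on the edges of $B(G)$ that belong neither to $R$ nor to a central square. Set $c=0$ on all other edges of $H$.

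By Lemma 3.4, a tour of $H$ with zero edge cost is specified by a spanning tree $T$ of $G$ and by an arbitrary choice between two paths in each block. It contains all of $R$. It contains the rungs of the central square of $e$ if and only if $e\notin T$.

Consider an active corner $\{e,f\}$. Orient its path from the square of $e$ to the square of $f$, and number its blocks $1,\dots,p$ in this order. Let $g_e$ and $g_f$ be the rungs of the two squares at the ends of the path. Choose coordinates in each block so that the path enters at $100$ and leaves at $001$. In block $i$, let $a_i$ be the first edge of $\pi^0$ and let $b_i$ be the last edge of $\pi^1$. Set

$$
q(g_e,a_1)=1,\qquad q(b_i,a_{i+1})=1\quad(1\le i<p),\qquad q(b_p,g_f)=1.\tag{4.2}
$$

Do this for every active corner, and set all other values of $q$ to zero. The two edges of each pair in (4.2) are joined by an edge of $R$. So, for every $k\geq3$, a tour containing $R$ pays for such a pair exactly when it contains both edges.

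Suppose that $e,f\notin T$, so that both $g_e$ and $g_f$ are used. Avoiding the first cost in (4.2) forces $\pi^1$ in block 1. Avoiding the middle costs then forces $\pi^1$ in every block, and the last cost is incurred.

If $e\in T$, then choosing $\pi^0$ in all $p$ blocks avoids every cost in (4.2). If $f\in T$, then choosing $\pi^1$ in all of them does so. Different corners have disjoint sets of blocks, so these choices are independent.

Therefore $H$ has a tour of cost zero if and only if (4.1) holds. The construction takes polynomial time. ∎

In particular, unless P = NP, no polynomial time algorithm approximates TSP(3) on $\mathcal K$ within any finite factor.

## 5. Complexity of TSP($k$) on the irreducible graphs

On a base graph, the tour problem will reduce to finding a cheapest non-crossing Euler tour of the medial graph. Ellis-Monaghan et al. [5] solve that problem with a minimum spanning tree. The path problems need a version without planarity, which is an instance of Bouchet's greedy algorithm [2]. We include a proof for completeness.

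**Lemma 5.1** (Bouchet [2]). *Let $M$ be a 4-regular multigraph, with loops allowed. Suppose that at each node two of the three pairings of its half-edges are allowed, each at a given cost. In polynomial time one can find a cheapest choice of allowed pairings that forms a single closed trail, or report that there is none.*

*Proof.* To *split* a node along a pairing is to replace it by two nodes of degree two, one for each pair. We must split all nodes so that the result is connected. Let $d_v\ge0$ be the difference between the two costs at $v$.

Repeatedly take an unsplit node $v$ with the largest $d_v$. Split it along its cheaper pairing if the resulting multigraph is connected, and along its other allowed pairing otherwise. We show that each step is consistent with an optimal solution, if there is a solution.

If the cheaper pairing gives a disconnected multigraph, then no solution extending the previous steps uses it. Otherwise, suppose that an optimal solution extending those steps uses the other pairing. Changing the pairing at $v$ saves $d_v$ and leaves one or two closed trails. If there is one, we are done. If there are two, then by connectivity they meet at an unsplit node $u\ne v$. Changing the pairing at $u$ merges them, at an additional cost of at most $d_u\le d_v$. ∎

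**Theorem 5.2.** *Given a base graph $B$ with parameter $L$, an integer $k\le L$ and a $k$-window cost, a cheapest tour of $B$ can be found in polynomial time. The same holds for a cheapest Hamiltonian $s$–$t$ path of $B$ or of $B-v$, including deciding whether such a path exists.*

*Proof.* **Finding the switches.** The number of nodes of $B$ determines $L$. Since $B$ is 3-connected and planar, its embedding in the sphere is unique up to reflection. In a fixed embedding, a copy of $Z$ that respects the embedding is determined by the half-edge serving as any one specified port.

By construction, each edge between switches joins an NW or SE port to an NE or SW port. The half turn of $Z$ exchanges NW with SE and NE with SW. Hence one switch determines the neighbouring switches, and so determines all of them.

Try each half-edge, in both embeddings, as the NW port of a first switch. Keep any attempt that partitions $V(B)$ into induced copies of $Z$. At least one attempt succeeds, and the rest of the proof uses only this partition.

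**The exceptional switches.** Let $P$ be a feasible tour or path. Call a switch *exceptional* if it contains $s$, $t$ or $v$, and *ordinary* otherwise. There are at least six switches, of which at most three are exceptional. In the tour problem none is exceptional. In each ordinary switch, $P$ restricts to a traversal.

Let $P_0$ be the set of edges of $P$ with an end in an exceptional switch. We claim that a list containing all possibilities for $P_0$ can be produced in polynomial time. The exceptional switches contain at most twelve long ladders and meet only a bounded number of other edges. It therefore suffices to treat one long ladder.

The intersection of $P$ with the ladder consists of at most three paths, because each end of such a path is accounted for by one of the four ports or by $s$ or $t$. Scan the rungs from west to east. At a rung containing none of $s,t,v$, both nodes have degree two in $P$. If at most one edge of $P$ arrives from the west, this determines the use of the rung and of the two edges to the east. If two edges arrive, then $P$ either uses both edges to the east, or uses the rung and neither of them.

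Different occurrences of the last event lie in different components of the intersection, so there are at most three of them. Hence there are $O(L^3)$ possibilities for the ladder, and they can be listed. This proves the claim.

In the path problems, retain a candidate $P_0$ only if it meets three conditions:

1. It has the required degree at each node of the exceptional switches.
2. It contains all edges between exceptional and ordinary switches.
3. It remains acyclic when a new edge $st$ is added.

Then $P_0+st$ is a union of paths joining ports of ordinary switches. Regard each of these paths as an edge, keep the edges between ordinary switches, and contract each ordinary switch to a node. This gives a 4-regular multigraph $M$. In the tour problem, $P_0$ is empty and $M$ is obtained by contracting all switches.

A choice of traversals of the ordinary switches completes $P_0$ to a feasible solution exactly when their types form a single closed trail in $M$.

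**Separating the cost.** Fix $P_0$. Let $R_0$ consist of $P_0$, the ports of the ordinary switches, and the rails of their long ladders. By Lemma 3.3, every completion $P$ contains $R_0$.

An edge of $P$ outside $R_0$ lies inside an ordinary switch. In either direction from that edge, $P$ runs along a whole rail of a long ladder before it reaches a port of the switch. A subpath containing both the edge and a port therefore has at least $L+1>k$ edges. So every subpath of $P$ with at most $k$ edges either lies inside one ordinary switch or is contained in $R_0$.

It follows that the cost of $P$ is a constant depending only on $P_0$, plus one term for each ordinary switch that depends only on its traversal. Each switch has a bounded number of traversals, so we can find its cheapest straight traversal and its cheapest turning traversal. Lemma 5.1 then gives a cheapest completion of $P_0$, if there is one. Finally, we take the best completion over all candidates. ∎

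**Corollary 5.3.** *The class $\mathcal K$ is fully reducible. For every fixed $k$ it is fully $k$-reducible, for each of the three versions of the problem in Section 2 and with arbitrary $k$-window costs.*

*Proof.* By Theorem 3.5, the irreducible members are the cube and the base graphs. Theorem 5.2 applies to the base graphs with $L\ge k$. The remaining graphs have $O(k^2)$ nodes and can be searched exhaustively. ∎

Together with Theorem 4.1, this shows that for each $k\ge3$ the statement of [14] on fully $k$-reducible classes would imply P = NP.

The gap in the sketch in [14] concerns the penalties at pseudonodes. Penalties determined by a bounded stretch of the contracted tour are window costs, and Corollary 5.3 covers them. The Halin graph algorithm of [14], however, also optimizes over a parameter $\rho_i$ at each pseudonode, subject to agreement between consecutive pseudonodes. An algorithm for the $k$-neighbour path problem on an irreducible graph need not be able to perform this additional optimization.

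## 6. TSP($k$) on other closed classes

We now make the optimization over such parameters an explicit hypothesis. The contraction argument follows [4, 11, 14].

In the *labelled TSP*, LTSP($r$), we choose a tour and give each of its edges a label from $\{1,\dots,r\}$. If the tour edges at a node $v$ are $e$ and $f$, with labels $a$ and $b$, then we pay a given cost $\beta_v(e,a;f,b)=\beta_v(f,b;e,a)$. The objective is the sum of these costs over all nodes. We allow infinite costs, which can be represented by a number larger than the sum of all finite costs.

**Theorem 6.1.** *Let $\mathcal C$ be a closed class and let $r$ be fixed. If LTSP($r$) is polynomially solvable on the irreducible members of $\mathcal C$, then it is polynomially solvable on $\mathcal C$.*

*Proof.* Suppose that $G\in\mathcal C$ is not irreducible. By trying all triples of edges, find a nontrivial 3-edge cutset $\varphi(S)$ with $|S|$ minimum. Then $G/\bar S$ is irreducible. Otherwise, the side of one of its nontrivial 3-edge cutsets that avoids the pseudonode would contradict the choice of $S$.

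For distinct $e,f\in\varphi(S)$ and labels $a,b$, solve LTSP($r$) on $G/\bar S$ with the original costs at the nodes of $S$. At the pseudonode, use cost zero for $(e,a;f,b)$ and infinite cost for every other choice. Assign the optimum to $(e,a;f,b)$ at the pseudonode of $G/S$, taking it to be infinite if there is no tour.

Labelled tours of $G$ correspond to pairs of labelled tours of $G/S$ and $G/\bar S$ that use the same two cutset edges with the same labels. The new instance on $G/S$ therefore has the same optimum as the instance on $G$, and an optimal solution of it can be expanded to one of $G$.

We repeat this fewer than $n$ times, with $3r^2$ calls each time, and finish with one call on an irreducible graph. Every finite cost that arises is a sum of at most $n$ input costs. ∎

**Corollary 6.2.** *Let $\mathcal C$ be a closed class.*

*(a) If TSP(2) is polynomially solvable on the irreducible members of $\mathcal C$, then it is polynomially solvable on $\mathcal C$. In particular, TSP(2) is polynomially solvable on $\mathcal K$.*

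*(b) Suppose that LTSP($r$) is polynomially solvable on the irreducible members of $\mathcal C$ for every fixed $r$. Then, for all fixed $k$ and $\Delta$, TSP($k$) is polynomially solvable on the members of $\mathcal C$ with maximum degree at most $\Delta$.*

*Proof.* (a) TSP(2) becomes LTSP(1) when the cost of using $e$ and $f$ at their common node is $q(e,f)+(c(e)+c(f))/2$. Conversely, LTSP(1) is TSP(2) with $c=0$. Apply Theorem 6.1, and use Corollary 5.3 for the class $\mathcal K$.

(b) We may assume that $k\ge2$ and $n>2k$. Let the labels of an edge $e$ stand for the paths with $2k-1$ edges whose middle edge is $e$. There are at most $r=\Delta^{2k-2}$ such paths, and we forbid any unused labels. For such a path $P$, put

$$
\gamma(P)=c(e)+\frac12\sum_{g\in P,\ g\ne e}q(e,g).
$$

For edges $e,f$ at a node $v$, call their labels $P,P'$ *compatible* if they arise from one path with $2k$ edges and middle edges $e,f$ by deleting one end edge or the other. Give compatible labels the cost $(\gamma(P)+\gamma(P'))/2$ at $v$, and give all other pairs infinite cost.

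In a labelled tour of finite cost, induction on $j\le k-1$ shows that the label of each edge agrees with the tour for $j$ edges on either side. Thus every tour has exactly one labelling of finite cost, and this cost is its TSP($k$) cost. Apply Theorem 6.1. ∎

We finish with a converse of (b). A *fan* consists of a path $u_0\dots u_m$, with $m\ge1$, and a centre $w$ joined to each $u_i$ by a *spoke*. To *insert a fan* at a node of degree three is to replace that node by a fan, attaching its three edges to $u_0$, $u_m$ and $w$ in any order. Every Halin graph arises from a wheel by such insertions.

**Theorem 6.3.** *Let $\mathcal C$ be a closed class that is also closed under fan insertion, and whose irreducible members are cubic graphs or wheels. The following are equivalent.*

1. *For every fixed $r$, LTSP($r$) is polynomially solvable on the irreducible members of $\mathcal C$.*
2. *For all fixed $k$ and $\Delta$, TSP($k$) is polynomially solvable on the members of $\mathcal C$ with maximum degree at most $\Delta$.*

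*Proof.* By Corollary 6.2(b), (1) implies (2). Assume (2) and fix $r$. A wheel has $n-1$ tours, and the best labelling of each can be found by dynamic programming around the tour. It remains to treat a cubic graph $G\in\mathcal C$.

Insert a triangle (the fan with $m=1$) at each node $v$ of $G$. For each edge $g$ at $v$, insert a fan with $m=2r^2$ at the triangle node incident with $g$, attaching $g$ to its centre. In this way $v$ becomes a cluster of three fans with $N=6r^2+6$ nodes in total. The resulting graph $G'$ belongs to $\mathcal C$ and has maximum degree $2r^2+2$. Every tour of $G'$ contracts to a tour of $G$, and every tour of $G$ arises in this way.

Suppose the tour of $G$ uses $e$ and $f$ at $v$ and omits $g$. In the fans of $e$ and $f$, the only spoke used leads to $u_0$ or $u_{2r^2}$. In the fan of $g$, the tour uses two consecutive spokes, and any two consecutive spokes can be chosen. Hence exactly one spoke of odd index is used in the cluster, and it can be any of the $r^2$ such spokes in the fan of $g$.

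Identify these $r^2$ spokes with the pairs $(a,b)$ of labels for $(e,f)$, and give each the edge cost $\beta_v(e,a;f,b)$. Give infinite pair cost to two odd spokes in different clusters if they assign different labels to the same edge of $G$. All other costs are zero.

If two such conflicting spokes are on a tour, then their clusters are consecutive on it. The spokes therefore lie on a subpath with at most $2N$ edges. Thus solving TSP($2N$) on $G'$ solves LTSP($r$) on $G$. ∎

## 7. Conclusions

Decomposition along 3-edge cutsets preserves polynomial solvability of TSP($k$) for $k=1$, by [4], and for $k=2$. Unless P = NP, it does not do so for any $k\ge3$. The failure occurs already for planar cubic graphs with 0-1 costs, built from one irreducible graph and copies of the cube. It occurs even though the irreducible graphs are easy for every fixed $k$.

For graphs of bounded degree, the decomposition method remains valid when the labelled TSP is polynomially solvable on the irreducible graphs for every fixed number of labels. It would be interesting to know which classes of irreducible cubic graphs have this property.
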